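\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bw}{\boldsymbol{w}}

\title{Counting Markov chains that fit time-to-event data:\\
solvable models with $(N!)^2e^{-O(N)}$ solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Markov chain model with $N$ unobservable states and $2N-1$ transition rates, whose observed state is reached only from the state where the chain restarts. The model is called solvable if a generic phase-type distribution determines its rates up to finitely many choices. We find the largest possible number of choices up to an exponential factor: it is $(N!)^2e^{-\Theta(N)}$. The lower bound comes from models indexed by binary trees, whose solutions we count exactly by a hook-length formula. On an open set of distributions, all these solutions have positive rates, and no two differ by a relabelling of the states. On an open set of ordinary mixtures of exponentials, $(N!)^2e^{-O(N)}$ of them are still positive. For the models that give these bounds, factoring out all rational symmetries changes the count by at most an exponential factor, and knowing the lifetime of every state can leave $N!\,e^{-O(N)}$ solutions.

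\medskip
\noindent{\bf Keywords}: Markov chains, phase-type distribution, inverse problem, identifiability degree, hook-length formula.
\end{abstract}

\section{Introduction}

When only one state of a continuous-time Markov chain can be observed, the data consist of the times between observations. This is the situation in live imaging of transcription, where initiation events are seen but the states of the promoter are not. The waiting time has a phase-type distribution, and the inverse problem asks for the transition rates that produce it.

Radulescu, Grigoriev, Seiss, Douaihy, Lagha and Bertrand \cite{RGS} wrote this problem as a polynomial system and singled out the \emph{solvable} models. They called the generic number of solutions the degree, and suggested classifying models by it. Their examples are close to uniqueness. The unbranched chain has degree one for every number $N$ of unobservable states. The other solvable models with $N=3$ have degree two, and a rational symmetry exchanges the two solutions.

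For linear compartmental models the same number is called the identifiability degree \cite{GMS}. It equals $1$ for the chain and $(N-1)!$ for the star and the cycle \cite{CLR,GMS}. Such factorials come from permuting the exit rates of the states, a source of non-uniqueness also familiar for phase-type distributions \cite{Cu,OC}. We know of no earlier family in the present setting with degree larger than $(N-1)!$, whereas B\'ezout's theorem only gives the upper bound $((N-1)!)^2$. Meshkat and Shiu \cite[Question 5.3]{MSh} ask for classes of models whose degree can be predicted.

In this paper we determine how far from uniqueness a solvable model can be. We keep the main assumptions of \cite{RGS}: there are $2N-1$ rates, and the observed state is reached only from the return state. We prove that the largest degree $D_N$ of a solvable model satisfies
\begin{equation}\label{main}
\frac{N!\,(N-1)!}{3^{N-1}}\;\le\; D_N\;\le\;\frac{N!\,(N-1)!}{2^{(N-1)/12}}
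\qquad (N\ge 2).
\end{equation}
For transition graphs that are unions of two spanning trees, as ours are, the denominator on the right improves to $2^{N-1}$. The lower bound is reached by solutions with positive rates, on an open set of distributions with real exponents. With $3$ replaced by $8$, this also holds on an open set of mixtures of exponentials. Neither symmetries nor state lifetimes remove the factorial growth.

The construction starts from a classical fact of filter design: in a cascade realization of a rational function, the zeros can be permuted independently of the poles \cite{OS}. It does not carry over directly. In a Markov chain each junction of a cascade costs a state, the number of rates is prescribed, and the rates must be positive. We meet these constraints by nesting cascades along a binary tree. That the resulting models have finitely many solutions also follows from \cite{MS,MSE}, since their graphs are inductively strongly connected. The new points are the number of solutions, their positivity, and the upper bound.

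Section~\ref{sec:setting} puts the inverse problem in polynomial form. Section~\ref{sec:trees} solves it for tree models, and Section~\ref{sec:positive} finds their positive solutions. Section~\ref{sec:upper} bounds the degree of an arbitrary solvable model. Section~\ref{sec:degeneracy} deals with lifetimes and symmetries.

\section{Inverse problem and degree of a model}\label{sec:setting}

\subsection{Models}

Throughout, $N\ge2$ and $n=N-1$. A \emph{model} is a strongly connected directed graph $G$ on the states $1,\dots,N$, with $2n$ arcs and no loops. The arc $i\to j$ has rate $k_{ij}$. One more transition, of rate $\kappa$, leads from $N$ to the observed state, after which the chain restarts in $N$. We collect these $2N-1$ rates in a vector $\bk$, and call $\bk$ \emph{positive} if all its entries are.

Let $a_i$ be the total exit rate of the state $i$, including $\kappa$ when $i=N$. Let $M$ be the $N\times N$ matrix with diagonal entries $a_i$ and off-diagonal entries $-k_{ij}$. The data are the parameters of the survival function of the waiting time,
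\[
S(t)=\sum_{i=1}^N A_ie^{\lambda_it},\qquad \sum_{i=1}^N A_i=1 .
\]
As in \cite{RGS}, the $\lambda_i$ are distinct and negative, and the $A_i$ may have either sign. We take all $A_i\ne0$. The distribution is a \emph{mixture of exponentials} if all $A_i>0$. An open set of data means a nonempty open subset of this $(2N-1)$-dimensional parameter space.

\subsection{Polynomial form of the data}

Let $M'$ be $M$ without its last row and column, and put
\[
P(\lambda)=\det(\lambda I+M'),\qquad
g(\lambda)=\sum_{i,j\le n}k_{Ni}\,\bigl[(\lambda I+M')^{-1}\bigr]_{ij}\,k_{jN},\qquad
Z=(1+g)P .
\]
Both $P$ and $Z$ are monic polynomials of degree $n$. The row sums of $M'$ are the $k_{jN}$, so $g(0)=\sum_ik_{Ni}=a_N-\kappa$. By the Schur complement formula, the Laplace transform of the density of the waiting time is
\begin{equation}\label{laplace}
\sum_{i=1}^N\frac{-A_i\lambda_i}{\lambda-\lambda_i}
=\frac{\kappa P(\lambda)}{\det(\lambda I+M)}
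=\frac{\kappa}{\lambda+\kappa+g(0)-g(\lambda)} .
\end{equation}

The left side has $N$ poles, so nothing cancels in the middle fraction. The data therefore determine $\kappa$, $P$ and $\det(\lambda I+M)$. They also determine $Z$, because $P-Z$ is the remainder of $\det(\lambda I+M)$ on division by $P$. This dependence is continuous where $\kappa\neq0$. Conversely, $(\kappa,P,Z)$ determines the distribution through \eqref{laplace}. Thus the inverse problem is to recover $\bk$ from $(\kappa,P,Z)$.

\begin{definition}
The \emph{data field} is the subfield of $\CC(\bk)$ generated by $\kappa$ and the coefficients of $P$ and $Z$. The \emph{degree} $\deg G$ is the degree of $\CC(\bk)$ over the data field. The model is \emph{solvable} if $\deg G$ is finite.
\end{definition}

For a solvable model, $\deg G$ is the number of complex solutions for generic data \cite{Sh}. In \cite{RGS} solvability is phrased as uniqueness up to discrete symmetries, and it is verified by showing that generic data have finitely many solutions. We have taken this criterion as the definition, and we return to symmetries in Section~\ref{sec:degeneracy}.

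\section{Solution of the inverse problem for tree models}\label{sec:trees}

\subsection{Tree models}

Let $\tau$ be a binary tree with $n$ nodes. A node $v$ may have a left child $v'$ and a right child $v''$. Let $\tau_v$ be the subtree rooted at $v$, and $h_v$ its number of nodes. Number the nodes $1,\dots,n$ so that each node comes after its left subtree and before its right subtree. Then $\tau_v$ is an interval $\{\ell_v+1,\dots,r_v-1\}$.

\begin{definition}
The \emph{tree model} $G_\tau$ has the $2n$ arcs $\ell_v\to v$ and $v\to r_v$, for $1\le v\le n$. The labels $0$ and $n+1$ both stand for the state $N$.
\end{definition}

\begin{figure}[h]
\centering
\begin{tikzpicture}[x=1.25cm,>=stealth,
  st/.style={circle,draw,inner sep=1pt,minimum size=6mm}]
\node[st] (s0) at (0,0) {$N$};
\node[st] (s8) at (8,0) {$N$};
\foreach \i in {1,...,7} \node[st] (s\i) at (\i,0) {$\i$};
\foreach \i/\j in {0/1,1/2,2/3,3/4,4/5,5/6,6/7,7/8} \draw[->] (s\i) -- (s\j);
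\foreach \i/\j in {0/2,2/4,4/6,6/8} \draw[->] (s\i) to[bend left=35] (s\j);
\foreach \i/\j in {0/4,4/8} \draw[->] (s\i) to[bend left=55] (s\j);
\end{tikzpicture}
\caption{The model of the complete binary tree with seven nodes and root $4$. The two ends are the same state $N=8$. The transition to the observed state is not drawn.}
\label{fig}
\end{figure}

Figure~\ref{fig} shows an example. Of two consecutive nodes, one is an ancestor of the other, so $G_\tau$ contains the cycle $N\to1\to\dots\to n\to N$ and is strongly connected. All arcs among $1,\dots,n$ increase the label. Hence the identity is the only automorphism of $G_\tau$ that fixes $N$, and two different solutions are never relabellings of each other. The arcs $\ell_v\to v$ form a spanning tree, and so do the arcs $v\to r_v$.

Write $\alpha_v$ and $\beta_v$ for the rates of $\ell_v\to v$ and $v\to r_v$. If $v$ is not the root, then $\ell_v\to r_v$ is one of the two arcs of its parent, and we call its rate $\gamma_v$. For the root put $\gamma_v=1$. Define
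\[
w_v=\alpha_v\beta_v/\gamma_v,\qquad \ba=(a_1,\dots,a_n),\qquad \bw=(w_1,\dots,w_n).
\]

\begin{lemma}\label{lem:coordinates}
The map from the $2n$ rates of $G_\tau$ to $(\ba,\bw)$ is birational. It restricts to a bijection of the positive orthants.
\end{lemma}

\begin{proof}
Given $(\ba,\bw)$, define provisional rates $\tilde k$ from the root downwards by $\tilde\alpha_v=w_v\tilde\gamma_v$ and $\tilde\beta_v=1$. They have the required $\bw$. Put $\xi_0=\xi_{n+1}=1$ and
\[
\xi_v=\frac1{a_v}\sum_{u>v}\tilde k_{vu}\,\xi_u\quad(v=n,\dots,1),
\qquad k_{vu}=\tilde k_{vu}\,\xi_u/\xi_v .
\]
This rescaling leaves every $w_v$ unchanged and makes the exit rate of $v$ equal to $a_v$. We have obtained a rational right inverse. Both spaces are irreducible of dimension $2n$, so it is a two-sided inverse. Neither map involves a subtraction, which proves the second statement.
\end{proof}

\subsection{Recursive solution}

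Attach two monic polynomials of degree $h_v$ to each node:
\begin{equation}\label{recursion}
P_v=(\lambda+a_v)P_{v'}P_{v''},\qquad
Z_v=P_v+w_vY_v,\quad\text{where } Y_v=Z_{v'}Z_{v''}.
\end{equation}
For an absent child both polynomials are $1$.

\begin{lemma}\label{lem:recursion}
At the root, $P_v=P$ and $Z_v=Z$.
\end{lemma}

\begin{proof}
The matrix $M'$ is triangular, which gives the claim for $P$. Give an increasing path the weight $\prod k_{ij}\big/\prod(\lambda+a_u)$, the products being over its arcs and its interior states. Add an arc $0\to n+1$ of rate $1$. Then $1+g$ is the total weight of the paths from $0$ to $n+1$.

We show by induction that the paths from $\ell_v$ to $r_v$ have total weight $\gamma_vZ_v/P_v$. Such a path either is the direct arc or passes through $v$. The total is therefore
\[
\gamma_v+\frac{\alpha_vZ_{v'}}{P_{v'}}\cdot\frac1{\lambda+a_v}\cdot\frac{\beta_vZ_{v''}}{P_{v''}}
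=\gamma_v\frac{Z_v}{P_v}.\qedhere
\]
\end{proof}

Reading \eqref{recursion} from the root downwards solves the inverse problem. Given $(P_v,Z_v)$, one proceeds as follows.
\begin{enumerate}
\item Take for $w_v$ the coefficient of $\lambda^{h_v-1}$ in $Z_v-P_v$, and put $Y_v=(Z_v-P_v)/w_v$.
\item Write $P_v=\prod(\lambda+x_i)$ and $Y_v=\prod(\lambda+y_j)$. Disregarding the sign, we call the $x_i$ the \emph{poles} and the $y_j$ the \emph{zeros} at $v$.
\item Keep one pole as $a_v$. Give $h_{v'}$ poles and $h_{v'}$ zeros to the left child, and the remaining ones to the right child. These define $(P_{v'},Z_{v'})$ and $(P_{v''},Z_{v''})$.
\end{enumerate}

Call $\tau$ \emph{balanced} if, at every node, the sizes of the two subtrees differ by at most one. Balanced trees exist for every $n$.

\begin{theorem}\label{thm:hook}
Every tree model is solvable, and
\begin{equation}\label{hook}
\deg G_\tau=\frac{(n!)^2}{\prod_v h_v}.
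\end{equation}
If $\tau$ is balanced, then $\deg G_\tau\ge N!\,n!/3^n$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:coordinates} and~\ref{lem:recursion}, we need the degree of $(\ba,\bw)\mapsto(P,Z)$. Let the subtrees of the root $v$ have sizes $p$ and $q$, so that $p+q=n-1$. Our map is the product of the maps of the two subtrees and the identity on $(a_v,w_v)$, followed by
\[
(a_v,w_v,P_{v'},Z_{v'},P_{v''},Z_{v''})\longmapsto(P_v,Z_v).
\]
By steps 1--3, this last map $\CC^{2n}\to\CC^{2n}$ is dominant, of degree
\[
\frac{n!}{p!\,q!}\cdot\frac{(n-1)!}{p!\,q!}=\frac1n\cdot\frac{(n!)^2}{(p!)^2(q!)^2}.
\]
Degrees multiply, and \eqref{hook} follows by induction.

For balanced trees we show that $\prod_vh_v\le 3^{n+1}/(4(n+1))$, which is less than $3^n/N$. For $n=1,2$ the product is $1,2$, and the inequality holds. For $n\ge3$ we have $p,q\ge1$ and $4(p+1)(q+1)\ge n(n+2)$. By induction,
\[
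\prod_vh_v\le\frac{n\,3^{n+1}}{16(p+1)(q+1)}\le\frac{3^{n+1}}{4(n+1)}.\qedhere
\]
\end{proof}

\begin{remark}
One factor $n!$ in \eqref{hook} permutes the exit rates. The other factor, $n!/\prod h_v$, comes from the zeros. It is Knuth's hook-length count of the increasing labellings of $\tau$ \cite[Section 5.1.4]{Kn}. For $N=3$ the two tree models are $M4$ and $M8$ of \cite{RGS}, and \eqref{hook} gives their degree $2$. The model of Figure~\ref{fig} has degree $403\,200$, while $(N-1)!=5040$.
\end{remark}

\subsection{An example with four states}

Let $N=4$, and let $\tau$ have root $2$ and leaves $1$ and $3$. For $\varepsilon>0$ take
\[
g(\lambda)=\varepsilon\,\frac{(\lambda+4)(\lambda+5)}{(\lambda+1)(\lambda+2)(\lambda+3)} .
\]
Let $(a_1,a_2,a_3)$ be any ordering of $1,2,3$, and let $(y',y'')$ be any ordering of $4,5$. The recursion gives $\bw=(y'-a_1,\ \varepsilon,\ y''-a_3)$, that is,
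\begin{align*}
k_{12}&=a_1, & k_{24}&=a_2a_3/y'', & k_{42}&=\varepsilon/k_{24},\\
k_{34}&=a_3, & k_{23}&=a_2-k_{24}, & k_{41}&=k_{42}(y'-a_1)/a_1 .
\end{align*}
These are the $12$ solutions predicted by \eqref{hook}, and all of them are positive.

\section{Positive solutions}\label{sec:positive}

In a larger tree the zeros have to be recomputed at every node, and they depend on all the earlier choices. We need data for which they stay real, and the $w_v$ stay positive, along very many sequences of choices at once.

\subsection{Splitting schemes}

A \emph{scheme} on $\tau$ prescribes the choices of step 3 at every node, in terms of the ranks of the poles and of the zeros in increasing order. The count in Theorem~\ref{thm:hook} shows that there are $\deg G_\tau$ schemes.

Let $P$ and $Z$ be real and monic of degree $n$, and let $P$ have distinct real roots. A scheme \emph{succeeds} on $(P,Z)$ if, at every node, it yields $w_v>0$ and a polynomial $Y_v$ with distinct real roots. We use three facts.
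\begin{itemize}
\item[(S1)] Success is an open condition on $(P,Z)$, because simple real roots stay real and move continuously.
\item[(S2)] Success is preserved if $Z$ is replaced by $P+\varepsilon(Z-P)$ with $\varepsilon>0$, which only rescales $w_v$ at the root. It is also preserved by the substitution $\lambda\mapsto\lambda+c$, which only adds $c$ to all poles and zeros.
\item[(S3)] If $\kappa$ and all poles are positive, different successful schemes give different positive solutions. Indeed, $(\ba,\bw)$ determines all $P_v$ and $Z_v$, hence the scheme, and Lemma~\ref{lem:coordinates} applies.
\end{itemize}

\subsection{Data for which every solution is positive}

\begin{lemma}\label{lem:farzeros}
Let $P$ be monic of degree $n$ with distinct real roots. There are numbers $z_1<\dots<z_n$, larger than all poles of $P$, with the following property. For a nonempty $J\subseteq\{1,\dots,n\}$ put $Z_J=\prod_{j\in J}(\lambda+z_j)$, and let $\tilde P$ be any monic divisor of $P$ of degree $|J|$. Then every scheme on every tree with $|J|$ nodes succeeds on $(\tilde P,Z_J)$.
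\end{lemma}

\begin{proof}
Suppose that $z_1,\dots,z_{m-1}$ have been chosen so that the property holds when $\max J<m$. Let $\max J=m$ and let $z_m\to+\infty$. Then
\[
(Z_J-\tilde P)/z_m\longrightarrow Z_{J\setminus\{m\}} ,
\]
where $Z_\emptyset=1$. At the root $v$, therefore, $w_v>0$ eventually, and $Y_v$ tends to $Z_{J\setminus\{m\}}$, which has distinct real roots. The pairs handed to the children converge to pairs covered by the hypothesis. By (S1), the scheme succeeds for all large $z_m$. There are finitely many sets, divisors, trees and schemes, so one value of $z_m$ serves for all of them.
\end{proof}

\begin{theorem}\label{thm:allpositive}
For every $N\ge2$ there is an open set of data on which each tree model $G_\tau$ has exactly $\deg G_\tau$ positive solutions.
\end{theorem}

\begin{proof}
Take $P$ with distinct positive poles, and $\kappa>0$ different from all of them. With $J=\{1,\dots,n\}$ in Lemma~\ref{lem:farzeros}, put $Z=P+\varepsilon(Z_J-P)$. By (S2), every scheme succeeds on $(P,Z)$.

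As $\varepsilon\to0$, the denominator $(\lambda+\kappa+g(0))P-(Z-P)$ in \eqref{laplace} tends to $(\lambda+\kappa)P$. For small $\varepsilon>0$ it thus has $N$ distinct negative roots. It is coprime to $P$ because $Z_J$ is, so all $A_i$ are nonzero. Hence $(\kappa,P,Z)$ comes from data of the required form. By (S1) and (S3), all nearby data have $\deg G_\tau$ positive solutions. There are no others, since steps 1--3 exhaust the possibilities.
\end{proof}

\subsection{Mixtures of exponentials}

Theorem~\ref{thm:allpositive} puts no condition on the signs of the $A_i$. To make them all positive we need the zeros at the root to interlace the poles, so the zeros cannot be sent far beyond the poles. We separate the poles instead, and give up an exponential factor.

Call a scheme \emph{admissible} if the following holds at every node that has a child. The child that receives the smallest zero also receives the smallest pole, and the other child, if present, receives the second smallest pole.

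\begin{lemma}\label{lem:count}
On a balanced tree, at least a fraction $6^{-n/2}$ of the schemes are admissible.
\end{lemma}

\begin{proof}
The choices at different nodes are independent. Consider a node with $h_v=h$, and fix the splitting of its zeros. If it has one child, a fraction $(h-1)/h\ge1/2$ of the splittings of its poles are admissible. If it has subtrees of sizes $p,q\ge1$, the fraction is $pq/(h(h-1))$. This equals $1/6$ for $h=3$. For $h\ge4$ it is at least $(h-2)/(4(h-1))\ge1/6$, because $4pq\ge h(h-2)$. Thus each node contributes a factor of at least $6^{-1/2}$ per child, and there are $n-1$ children in all.
\end{proof}

\begin{lemma}\label{lem:farpoles}
There are real numbers $x_1<\dots<x_n$ with the following property. Put $P_I=\prod_{i\in I}(\lambda+x_i)$. If $|I|=|J|\ge1$ and $\min I<\min J$, then every admissible scheme on every tree with $|I|$ nodes succeeds on $(P_I,P_J)$.
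\end{lemma}

\begin{proof}
We choose $x_n,x_{n-1},\dots,x_1$ in this order. Suppose that $x_{m+1},\dots,x_n$ have been chosen so that the property holds when $\min I>m$. Let $x_m\to-\infty$. We prove the following claim by induction on $|I|$.

\smallskip
\emph{Let $\min I=m$. Let $\tilde Z$ be a real monic polynomial of degree $|I|$ that depends on $x_m$ and has a limit as $x_m\to-\infty$. Then every admissible scheme eventually succeeds on $(P_I,\tilde Z)$.}
\smallskip

We have
\[
(\tilde Z-P_I)/|x_m|\longrightarrow P_{I\setminus\{m\}} .
\]
So at the root $w_v>0$ eventually, and the zeros are real and distinct and converge to the $x_i$ with $i\in I\setminus\{m\}$. This settles the case $|I|=1$.

Otherwise let $m'=\min(I\setminus\{m\})$. One child receives the pole $x_m$ and the zero that tends to $x_{m'}$. All its zeros converge, so the claim for a smaller set applies to it. The other child, if present, receives poles indexed by a set $I_1$ with $\min I_1=m'$. Its zeros converge to numbers $x_j$ indexed by a set $J_1$ with $\min J_1>m'$. Its pair thus converges to $(P_{I_1},P_{J_1})$, which is covered by the choice of $x_{m+1},\dots,x_n$. Now (S1) proves the claim.

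Apply the claim with $\tilde Z=P_J$. There are finitely many cases, so one value of $x_m$ serves for all of them.
\end{proof}

\begin{theorem}\label{thm:mixtures}
Let $N\ge2$ and let $\tau$ be balanced. On an open set of mixtures of $N$ exponentials, the model $G_\tau$ has at least $N!\,n!/8^n$ positive solutions.
\end{theorem}

\begin{proof}
With the numbers of Lemma~\ref{lem:farpoles}, put
\[
P=\prod_{i=1}^n(\lambda+x_i),\qquad Y=\prod_{j=2}^n(\lambda+x_j-\varepsilon),\qquad Z=P+Y .
\]
For $\varepsilon=0$, an admissible scheme hands each child of the root a pair $(P_I,P_J)$ with $\min I<\min J$. It therefore succeeds, and by (S1) it still does for small $\varepsilon>0$. By (S2) we may translate all $x_i$ so that $x_1>0$. Choose any $\kappa>0$.

For small $\varepsilon>0$ the zeros strictly interlace the poles. Hence $g=Y/P=\sum_ic_i/(\lambda+x_i)$ with all $c_i>0$. The function $\varphi(\lambda)=\lambda+\kappa+g(0)-g(\lambda)$ has positive derivative, and it runs from $-\infty$ to $+\infty$ on each of the $N$ intervals cut out by the points $-x_i$. Since $\varphi(0)=\kappa>0$, it has $N$ simple negative roots $\lambda_i$. By \eqref{laplace},
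\[
A_i=\frac{\kappa}{|\lambda_i|\,\varphi'(\lambda_i)}>0 .
\]
By (S1), (S3), Lemma~\ref{lem:count} and Theorem~\ref{thm:hook}, all nearby data have at least $N!\,n!/(3\sqrt6)^n$ positive solutions. Finally, $3\sqrt6<8$.
\end{proof}

\section{Upper bounds for arbitrary solvable models}\label{sec:upper}

We use a standard Hilbert series form of B\'ezout's inequality.

\begin{lemma}\label{lem:hilbert}
Give $m$ variables $\bk$ positive integer weights. Let $R=\bigoplus_jR_j$ be a graded subalgebra of $\CC[\bk]$ with fraction field $\CC(\bk)$, and put $H(t)=\sum_j(\dim R_j)t^j$. Let $f_1,\dots,f_m\in R$ be algebraically independent, of weighted degrees at most $d_1,\dots,d_m$. Then
\[
[\CC(\bk):\CC(f_1,\dots,f_m)]\le d_1\cdots d_m\,\liminf_{t\to1^-}\,(1-t)^mH(t).
\]
\end{lemma}

\begin{proof}
Let $D$ be the left side, which is finite. The span of $R$ over $\CC(f_1,\dots,f_m)$ is a finite-dimensional domain. It is therefore a field, and equals $\CC(\bk)$. Choose a basis $b_1,\dots,b_D$ in $R$, with degrees at most $e$. The products $b_if_1^{\nu_1}\cdots f_m^{\nu_m}$ lie in $R$ and are linearly independent over $\CC$. Counting those of degree at most $j$, for each $j$, gives for $0<t<1$
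\[
\frac{H(t)}{1-t}\ge\frac{D\,t^e}{(1-t)\prod_i(1-t^{d_i})}.
\]
Multiply by $(1-t)^{m+1}$ and let $t\to1$.
\end{proof}

Let $G$ be a solvable model. In this section trees and forests are taken without regard to orientation, and two opposite arcs form a cycle. Fix a spanning tree $\Theta$ of $G$. Let $\Phi$ be a largest forest among the other $n$ arcs, and put $\rho=|\Phi|$. We prove one bound that is good for large $\rho$ and one that is good for small $\rho$. The first uses the fact, exploited in \cite{MS}, that the data depend on the rates only through exit rates and products along cycles.

\begin{lemma}\label{lem:large}
$\deg G\le N!\,n!\,2^{-\rho}$.
\end{lemma}

\begin{proof}
A \emph{circulation} $x$ assigns nonnegative integers to the arcs of $G$, with inflow equal to outflow at each state. Let $R$ be the algebra spanned by the products $a_1^{\nu_1}\cdots a_N^{\nu_N}\prod_ek_e^{x_e}$, where $x$ is a circulation, with the usual grading. By the Leibniz formula, $R$ contains the non-leading coefficients of $\det(\lambda I+M)$ and of $P$. These $2N-1$ polynomials generate the data field, so they are algebraically independent. Their degrees have product $N!\,n!$.

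\emph{The fraction field of $R$.} The row sums of $M$ are $(0,\dots,0,\kappa)$. Hence all entries in the last column of the adjugate of $M$ are equal, and their common value is $P(0)$. This is nonzero because $G$ is strongly connected. Each Leibniz term of the $i$-th entry is, up to sign, a product of exit rates, of rates along cycles, and of the rates along a path from $i$ to $N$. So if $\pi$ is the product of the rates along any walk from $N$ to $i$, then $\pi P(0)\in R$. For an arc $i\to j$, it follows that
\[
k_{ij}=\frac{\pi k_{ij}P(0)}{\pi P(0)}
\]
is a quotient of elements of $R$. So is $\kappa=a_N-\sum_jk_{Nj}$.

\emph{The Hilbert series of $R$.} Write $|x|$ for the sum of the entries of $x$. Then
\[
H(t)\le(1-t)^{-N}\sum_{x}t^{|x|},
\]
the sum being over circulations. Fix the values of $x$ on the $n-\rho$ arcs outside $\Theta\cup\Phi$. By conservation of flow, the restriction $x_\Theta$ is then an affine function of $x_\Phi$. This function is injective, because a forest carries no nonzero conserved real flow. So there is a set $\Theta'\subseteq\Theta$ of $\rho$ arcs such that each of $x_\Phi$ and $x_{\Theta'}$ determines $x$. Summing over the circulations with the fixed values, the Cauchy--Schwarz inequality gives
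\[
\sum t^{|x_\Phi|+|x_{\Theta}|}
\le\Bigl(\sum t^{2|x_\Phi|}\Bigr)^{1/2}\Bigl(\sum t^{2|x_{\Theta'}|}\Bigr)^{1/2}
\le(1-t^2)^{-\rho}.
\]
Therefore $H(t)\le(1-t)^{-N-(n-\rho)}(1-t^2)^{-\rho}=(1-t)^{-(2N-1)}(1+t)^{-\rho}$. Lemma~\ref{lem:hilbert} completes the proof.
\end{proof}

\begin{lemma}\label{lem:small}
$\deg G\le(n!)^2\binom{n+3\rho}{n}^2\,4^{-n}$.
\end{lemma}

\begin{proof}
Write $\det(\lambda I+M)=\lambda P_0+\kappa P$, where $P_0$ is monic of degree $n$ and free of $\kappa$. The data field is generated by $\kappa$ and the $2n$ non-leading coefficients of $P$ and $P_0$. In either polynomial, the coefficient of $\lambda^{n-j}$ is a sum of principal minors of order $j$ of the Laplacian $M|_{\kappa=0}$. By the matrix-forest theorem \cite{Ch} (see also \cite[Section 4]{GMS}), every monomial of such a minor is the product of the rates of a forest with $j$ arcs.

Give weight $1$ to $\kappa$ and to the arcs of $\Theta$, and weight $4$ to the other $n$ arcs. A forest contains at most $\rho$ of the latter, so the coefficient of $\lambda^{n-j}$ has weighted degree at most $j+3\rho$. Lemma~\ref{lem:hilbert} with $R=\CC[\bk]$ gives $\deg G\le4^{-n}\prod_{j=1}^n(j+3\rho)^2$.
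\end{proof}

\begin{theorem}\label{thm:upper}
Every solvable model satisfies $\deg G\le N!\,n!\,2^{-n/12}$. If its arcs form two spanning trees, then $\deg G\le N!\,n!\,2^{-n}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:large} gives the second statement, with $\rho=n$. It also gives the first when $\rho\ge n/12$. Suppose that $\rho<n/12$. By the binomial theorem,
\[
\binom{n+3\rho}{n}\le4^{3\rho}\,(5/4)^{n+3\rho}\le(5/4)^n\,5^{n/4}.
\]
Lemma~\ref{lem:small} now gives $\deg G\le(n!)^2(25\sqrt5/64)^n$, and $25\sqrt5/64<0.88<2^{-1/12}$.
\end{proof}

Theorems~\ref{thm:hook} and~\ref{thm:upper} together prove \eqref{main}.

\section{Degeneracy beyond lifetimes and symmetries}\label{sec:degeneracy}

\subsection{State lifetimes}

Two kinds of additional data are proposed in \cite{RGS} to resolve degeneracy: the lifetimes $T_i$ and the stationary occupancies $p_i$ of the states, both computed with $\kappa$ set to zero. In our notation, $T_v=1/a_v$ for $v\le n$, and $T_N=1/g(0)$.

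\begin{proposition}\label{prop:lifetimes}
Let $\tau$ be balanced. For the data of Theorem~\ref{thm:allpositive}, every positive solution belongs to a set of at least $N!/3^n$ positive solutions with the same vector $(T_1,\dots,T_N)$. For the mixtures of Theorem~\ref{thm:mixtures}, some such vector is shared by at least $N!/8^n$ positive solutions.
\end{proposition}

\begin{proof}
The data fix $T_N$, and $\ba$ is one of the $n!$ orderings of the poles of $P$. Each ordering belongs to exactly $n!/\prod h_v\ge N!/3^n$ schemes. This gives the first statement. The second follows from Theorem~\ref{thm:mixtures} by the pigeonhole principle.
\end{proof}

\begin{remark}\label{rem:occupancies}
Lifetimes and occupancies together do determine the rates of a given tree model. Let $\phi_v=p_v/T_v$ be the stationary flux through $v$, with $\phi=0$ for an absent child. An excursion from $N$ visits $v$ exactly when it uses the arc $\ell_v\to v$ or visits $v'$, and it cannot do both. Hence $p_{\ell_v}\alpha_v=\phi_v-\phi_{v'}$. In the same way $p_v\beta_v=\phi_v-\phi_{v''}$.
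\end{remark}

\subsection{Rational symmetries}

A \emph{rational symmetry} is an automorphism of $\CC(\bk)$ that fixes the data field pointwise. Equivalently, it is a birational change of the rates that preserves the distribution. The symmetries found in \cite{RGS} for $M4$, $M8$ and $M9$ are of this kind, and they account for all solutions of those models. For large balanced trees they account for very few.

\begin{lemma}\label{lem:irreducible}
In a tree model, let $B\in\CC[\ba,\lambda]$ be nonzero. Then $B+w_vY_v$ is irreducible in $\CC[\ba,\bw,\lambda]$. In particular, every $Z_v$ is irreducible.
\end{lemma}

\begin{proof}
We use induction on $h_v$. The polynomial has degree one in $w_v$. In any factorization, one factor is thus free of $w_v$ and divides both $B$ and $Y_v$. As a divisor of $B$, it is free of all the variables $\bw$. By induction, the irreducible factors of $Y_v$ are the polynomials $Z_u$ of the children $u$ of $v$, and $Z_u$ involves $w_u$. So that factor is constant.
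\end{proof}

\begin{proposition}\label{prop:symmetries}
If $\tau$ is balanced, $G_\tau$ has at most $3^n$ rational symmetries. For generic data its solutions therefore fall into at least $N!\,n!/9^n$ symmetry classes.
\end{proposition}

\begin{proof}
For $n\le2$ the degree is at most $2$, so let $n\ge3$. Call a node \emph{large} if $h_v\ge3$. A large node has two children, and any other node has at most one. Let $\sigma$ be a rational symmetry, acting on the coefficients of polynomials in $\lambda$. It fixes $P$, so it permutes $a_1,\dots,a_n$.

We claim that for every large node $v$ there is a large node $\bar v$ with $\sigma P_v=P_{\bar v}$ and $\sigma Z_v=Z_{\bar v}$. This holds at the root. If it holds at $v$, then $\sigma Y_v=Y_{\bar v}$ by \eqref{recursion}. By Lemma~\ref{lem:irreducible} and Gauss's lemma, the $Z_u$ are irreducible over $\CC(\bk)$, and they are monic. So $\sigma$ matches the children $u$ of $v$ with the children $\bar u$ of $\bar v$, in such a way that $\sigma Z_u=Z_{\bar u}$. If $u$ is large, then
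\[
(P_{\bar u}-\sigma P_u)+w_{\bar u}Y_{\bar u}=\sigma(Z_u-P_u)=\sigma(w_uZ_{u'}Z_{u''})
\]
is reducible over $\CC(\bk)$. Lemma~\ref{lem:irreducible} forces $\sigma P_u=P_{\bar u}$, which proves the claim.

For a large node $v$, let $C_v$ consist of $v$ and the subtrees of those children that are not large. These sets partition the nodes, and $1\le|C_v|\le5$. By the claim, $\sigma$ maps the $a_u$ with $u\in C_v$ onto those with $u\in C_{\bar v}$.

Going down from the root, record at each large node the matching of its children and this bijection. The record determines $\sigma$ on $\ba$, and on $Z_u$ for the root and for every child $u$ of a large node. Any remaining node $u$ is an only child, so $Z_u$ is the polynomial $Y$ of its parent. Step 1 of the recursion then determines $\sigma$ on all of $\bw$. The number of symmetries is thus at most $\prod_v2\,|C_v|!$. Since $2\,c!\le3^c$ for $1\le c\le5$, this is at most $3^n$. The last statement follows from Theorem~\ref{thm:hook}.
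\end{proof}

\section{Conclusion and perspectives}

Solvability guarantees a finite list of solutions, but in the worst case this list has $(N!)^2e^{-\Theta(N)}$ entries. The same order of growth persists if one keeps only positive rates, if one also restricts the data to mixtures of exponentials, or if one identifies solutions related by a rational symmetry. The near uniqueness found in \cite{RGS} for three states and for the unbranched chain therefore does not extend to solvable models in general. For tree models, Proposition~\ref{prop:lifetimes} and Remark~\ref{rem:occupancies} show that lifetimes alone can leave factorially many solutions, whereas lifetimes and occupancies together leave one.

Two questions remain open. The first is the exponential rate in \eqref{main}. Its base lies between $2$ and $3$ for unions of two spanning trees, and between $2^{1/12}$ and $3$ in general. The second concerns typical data. Our open sets are obtained by separating scales and may be small, and we have not estimated how many positive solutions occur for distributions met in experiments.

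\end{document}
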